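# Minimum-Time Cooperative Lane Changes Ahead of String-Unstable Drivers: A Sharp Law for Linearized Mixed Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cooperative lane change, a Connected and Automated Vehicle (CAV) in the target lane drops back, and in dense traffic everyone behind it must do the same. We determine how fast this can be done when human drivers amplify the disturbance. The lane starts in equilibrium, the drivers obey known, noise-free linear car-following laws of finitely many types, and all CAVs learn of the maneuver at once. For every arrangement of drivers and CAVs in a dense lane of $N$ vehicles, we give an explicit formula for the minimum time to open the gap, with error $O(\sqrt N\log^3N)$. Beating it by a time proportional to $N$ costs exponential energy. For identical string-unstable drivers, $\log_R N+O(1)$ well-placed CAVs are necessary and sufficient to finish within a fixed, sufficiently large time, where $R$ is explicit. For a fixed number of CAVs, we also determine the asymptotically minimal energy when the time allowed exceeds the minimum by order $N$.

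## I. Introduction

CAVs can make room for one another, and can therefore change lanes in traffic that is too dense for an unassisted driver. The room comes from the vehicles behind. Human drivers are often *string unstable*, meaning that they amplify the speed fluctuations of the vehicle ahead, and lane changes are a documented trigger of stop-and-go waves [1].

Chen, Cassandras and Tahmasbi-Sarvestani [2] minimize first the duration and then the energy of a lane change by three cooperating CAVs. The rest of the target lane is not modeled. Chavez Armijos et al. [3] address this omission with a disruption measure evaluated on the three cooperating vehicles, and Li et al. [4] include one human driver. These works do not determine how quickly a gap can be opened without starting a wave, or which vehicles ought to cooperate.

Long mixed platoons have mainly been studied under feedback. In the setting of [5], a fixed automated controller cannot make an arbitrarily long chain of unstable drivers string stable. Lower bounds on the share of automated vehicles are derived in [6]. A lane change differs from the disturbances considered there because it is *planned*. Its shape can be chosen, and a distant CAV can be told about it long before the wave arrives. Early action by an upstream vehicle is also the idea behind jam-absorption driving [7].

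We solve the minimum-time stage of [2], to leading order, for an entire dense lane with linear drivers. Let $\tau_j$ be the time the wave takes to reach the $j$th CAV. Let $e^{\ell_j(\omega)}$ be the largest amplification at frequency $\omega$ between that CAV and the next. We prove that the minimum maneuver time is

$$
T^*=\max_j\left\{\frac1\pi\int_{-\infty}^{\infty}\frac{\ell_j(\omega)}{\omega^2}\,d\omega-\tau_j\right\}+O(\sqrt N\log^3N). \tag{1}
$$

The lower bound holds for arbitrary CAV controls, and the upper bound is attained by explicit ones. The leading term depends neither on the acceleration and speed limits nor on the size of the gap. It also shows that the nearest neighbors are poor partners. With identical unstable drivers, a bounded maneuver time requires a fixed fraction of the lane if the nearest vehicles cooperate, but only logarithmically many CAVs if they are spaced geometrically.

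The integral in (1) is classical: by Bode's gain–phase relation [8], it is the zero-frequency delay of a minimum-phase filter. Related integrals limit the linear feedback control of vehicle strings [9], [10], and preview is known to relax such limits [11]. The contribution here is a matching pair of time-domain bounds under one-sided safety constraints, uniform over all arrangements of vehicles. A transition between exponentially large and small control costs also occurs for transport equations with vanishing viscosity [12].

Section II states the model. Section III proves (1) and determines the minimal energy. Section IV treats the placement of the CAVs and gives an example. Section V concludes.

## II. Problem Formulation

A vehicle $C$ is to enter the target lane between vehicles $0$ and $1$, which are called $1$ and $2$ in [2]. Vehicles $2,\dots,N$ follow. Vehicle $k$ has position $x_k$, speed $v_k$ and acceleration $u_k$. All vehicles cruise at speed $\bar v$ for $t\le0$, and vehicle $0$ continues to do so. We study the opening of the gap, and do not model the approach of $C$ or its lateral motion.

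The *lag* of vehicle $k$ is $e_k(t)=x_k(0)+\bar vt-x_k(t)$. Thus $\ddot e_k=-u_k$, $e_0\equiv0$, and $e_k(t)=\dot e_k(t)=0$ for $t\le0$.

The lane is divided into $m$ groups by integers $0=n_0<n_1<\dots<n_m=N$. Group $j$ consists of the $K_j=n_j-n_{j-1}$ vehicles $n_{j-1}+1,\dots,n_j$. Its first vehicle is a CAV, whose acceleration is a locally square-integrable control. The others are human-driven and obey

$$
e_k=g_k*e_{k-1}. \tag{2}
$$

**Assumption 1.** The kernels $g_k$ belong to a fixed finite set of real functions on $[0,\infty)$ with $\int|g_k(t)|e^{at}dt<\infty$ for some $a>0$. Their Laplace transforms satisfy $G_k(0)=1$, $h_k:=-G_k'(0)>0$, and $G_k(i\omega)\ne0$ for real $\omega$.

This covers the usual linearized car-following law with reaction delay $d$,

$$
G(s)=\frac{\alpha_1s+\alpha_0}{s^2e^{ds}+\alpha_2s+\alpha_0},\qquad h=\frac{\alpha_2-\alpha_1}{\alpha_0}>0,
$$

whenever the individual driver is stable. A driver is string unstable if $|G(i\omega)|>1$ for some $\omega$.

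As in [2], a CAV must stay at least $\phi v_k+\delta$ behind its predecessor, where $\phi>0$. Suppose that the CAV $k$ of group $j$ initially exceeds this distance by a reserve $r_j$. Its safety constraint is then

$$
w_j(t):=e_k(t)+\phi\dot e_k(t)-e_{k-1}(t)\ge-r_j\qquad\text{for all }t. \tag{3}
$$

From the maneuver time $T\ge0$ onward, vehicle $1$ must leave room for $C$:

$$
w_1(t)\ge\Delta\qquad\text{for all }t\ge T. \tag{4}
$$

For example, $\Delta=\phi\bar v+\delta-r_1$ if $C$ enters at speed $\bar v$. Put $\Delta_j=\Delta-r_2-\dots-r_j$.

**Assumption 2.** For a fixed $r>0$, we have $r_j\ge r/j^2$ for all $j$, and $\Delta_m\ge r$.

The first condition makes every CAV strictly safe at the start. The second says that the lane is dense: the reserves cannot absorb the maneuver.

A maneuver is *safe* if it satisfies (2)–(4). It is *admissible* if, in addition,

$$
|u_k|\le\eta_u,\quad |v_k-\bar v|\le\eta_v\quad\text{for all }k,\qquad |e_k-e_{k-1}|\le\eta_d\quad\text{for human-driven }k. \tag{5}
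$$

Here $\eta_u,\eta_v,\eta_d$ are arbitrary fixed positive limits. The last one keeps human drivers near their equilibrium spacing. Let $T^*$ be the infimum of the times $T$ for which an admissible maneuver exists. The energy of a maneuver is

$$
E=\frac12\sum_{k=1}^N\int_0^\infty u_k^2(t)\,dt, \tag{6}
$$

and $E^*(T)$ is its infimum over admissible maneuvers with time $T$.

Unless stated otherwise, constants, including those in $\lesssim$ and $O(\cdot)$, depend only on the set of driver types, on $\phi,\Delta,r$, and on the limits in (5). They do not depend on $N$, $m$ or the arrangement. We write $s=\sigma+i\omega$, use a hat for Laplace transforms, and write $\|\cdot\|$ for the $L^2$ norm.

## III. Optimal Control Solution

**Travel times and dead times.** For a CAV $k$, define $g_k(t)=\phi^{-1}e^{-t/\phi}$, $G_k(s)=1/(1+\phi s)$ and $h_k=\phi$. This is only notation and does not restrict its control. Put

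$$
H_k=h_1+\dots+h_k,\qquad H_0=0,\qquad \tau_j=H_{n_{j-1}+1}.
$$

For $k$ in group $j$, let $P_k=\prod_{l=n_{j-1}+2}^{k}G_l$ be the transfer function from the group's CAV to vehicle $k$. For the CAV itself, $P_k=1$. Define

$$
\ell_j(\omega)=\log\max_{n_{j-1}<k\le n_j}|P_k(i\omega)|\ge0,\qquad
B_j=\frac1\pi\int_{\mathbb R}\frac{\ell_j(\omega)}{\omega^2}\,d\omega,\qquad D_j=B_j-\tau_j. \tag{7}
$$

We will see that $B_j$ acts as a dead time: the CAV needs that long before it can drop back without exciting its followers.

We use two standard facts [13]. First, the Laplace transform maps $L^2(0,\infty)$ isometrically, up to a constant, onto the Hardy space $H^2$ of the right half-plane. The $L^2$ norm of an $H^2$ function on vertical lines is largest on the boundary. In particular, bounded analytic functions act as causal filters. Second, a bounded analytic function on the half-plane that is continuous on its closure is bounded by its supremum on the imaginary axis.

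**Lemma 1.** There are $\sigma_1\in(0,1]$ and $\kappa\ge1$ such that the following holds for every $k$, $|\sigma|\le\sigma_1$ and real $\omega$. We have $G_k(\sigma)\ge1/2$, the function $h_k(\sigma)=-G_k'(\sigma)/G_k(\sigma)$ satisfies $|h_k(\sigma)-h_k|\le\kappa|\sigma|$, and

$$
|G_k(s)e^{h_ks}-1|\le\kappa|s|^2,\qquad
\left|\frac{G_k(s)e^{i\omega h_k(\sigma)}}{G_k(\sigma)}-1\right|\le\kappa\omega^2. \tag{8}
$$

*Proof:* The first two claims follow from analyticity at $0$. The kernel $g_k$ has integral $1$ and mean $h_k$. The kernel $g_k(t)e^{-\sigma t}/G_k(\sigma)$ has integral $1$ and mean $h_k(\sigma)$. Expand $e^{-s(t-h_k)}$ and $e^{-i\omega(t-h_k(\sigma))}$ to first order and integrate against the respective kernels. The linear terms vanish, and the exponential moment bounds the remainders. ∎

We will apply (8) to products through the inequality $|\prod(1+z_l)-1|\le\exp(\sum|z_l|)-1$.

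**A filter that cancels the amplification.** The minimum-phase, or outer, function with attenuation $\ell_j$ is

$$
W_j(s)=\exp\left(-\frac1\pi\int_{\mathbb R}\frac{s\,\ell_j(\nu)}{s^2+\nu^2}\,d\nu\right),\qquad \sigma>0. \tag{9}
$$

For $k$ in group $j$, put $F_k=W_jP_k$.

**Lemma 2.** We have $B_j\lesssim K_j$. The function $W_j$ extends continuously to $\sigma\ge0$, and $1/W_j$ is bounded. After decreasing $\sigma_1$ and increasing $\kappa$, the following hold for $k$ in group $j$.

**(a)** $|F_k(s)|\le1$ for $\sigma\ge0$.

**(b)** For $0\le\sigma\le\sigma_1$,

$$
\big|F_k(s)e^{(D_j+H_k)s}-1\big|\le e^{\kappa K_j|s|^2}-1. \tag{10}
$$

If $k$ is the CAV, (10) also holds with $(1+\phi s)F_k$ and $H_{k-1}$ in place of $F_k$ and $H_k$.

**(c)** $\max_k|F_k(s)|\gtrsim1$ for $0\le\sigma\le\sigma_1K_j^{-2}$, where the maximum is over the group.

*Proof:* We drop the index $j$. By the Riemann–Lebesgue lemma, there is a constant $\Omega$ such that every $|G_l(i\omega)|\le1$ for $|\omega|\ge\Omega$. Hence $\ell$ vanishes there.

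Each $\log|G_l(i\omega)|$ is real analytic, even, and zero at the origin, so its quotient by $\omega^2$ is smooth. The function $f=\ell/\omega^2$ is a maximum of sums of at most $K$ such quotients. Therefore $f$ and $\ell$ are even, bounded by $O(K)$, and $O(K)$-Lipschitz. In particular, $B\lesssim K$.

Write

$$
\mathcal Sf(s)=\frac1\pi\int\frac{f(\nu)}{s-i\nu}\,d\nu=\frac1\pi\int\frac{sf(\nu)}{s^2+\nu^2}\,d\nu .
$$

In the first integral, the range $|\nu-\omega|>1$ contributes $O(K)$. On the remaining range, $f(\nu)-f(\omega)$ contributes $O(K)$ by the Lipschitz bound, and $f(\omega)$ contributes $\frac2\pi f(\omega)\arctan(1/\sigma)$. Thus $|\mathcal Sf|\lesssim K$, and $\mathcal Sf$ extends continuously to the axis. The identity $s\nu^2/(s^2+\nu^2)=s-s^3/(s^2+\nu^2)$ gives

$$
W(s)=\exp\big(-Bs+s^2\mathcal Sf(s)\big).
$$

Together with (8), this proves (10). The variant for the CAV follows from $|(1+\phi s)e^{-\phi s}-1|\le\phi^2|s|^2/2$ for $\sigma\ge0$.

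Next, $-\log|W|$ is the Poisson integral of $\ell$. Hence $e^{-\max\ell}\le|W|\le1$ and $|W(i\omega)|=e^{-\ell(\omega)}$. So $F_k$ is bounded on the half-plane and $|F_k|\le1$ on the axis, which proves (a).

Finally, $|\ell(\nu)-\ell(\omega)|\lesssim K|\nu-\omega|^{1/2}$, so the Poisson integral at $s$ is $\ell(\omega)+O(K\sqrt\sigma)$. In the range of (c), this gives $|W(s)|\gtrsim e^{-\ell(\omega)}$. For $|\omega|\ge\Omega$, take $k$ to be the CAV. For $|\omega|\le\Omega$, Assumption 1 gives $|G_l(s)|\ge(1-O(\sigma))|G_l(i\omega)|$. Hence $|P_k(s)|\ge\frac12|P_k(i\omega)|$ if $\sigma_1$ is small, and (c) follows. ∎

### A. Lower Bound on the Maneuver Time

We show that, after smoothing, vehicle $k$ of group $j$ cannot move much before time $D_j+H_k$, but must have moved soon after time $T+H_k$.

Fix a safe maneuver, an integer $n\le N$ larger than a suitable constant, and a group $j$ with $n_j\le n$. Let $\gamma$ be the centered Gaussian density of variance $L^2=4\kappa n$, and put $\tilde e_k=\gamma*e_k$. For $\sqrt n\le\lambda\le3\kappa\sigma_1n$, define

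$$
\sigma_0=\frac{\sigma_1}{n^2},\qquad
Q^2=\sum_{k\le n}\int_0^\infty u_k^2e^{-2\sigma_0t}dt,\qquad
\zeta=n^5(1+Q)e^{-\lambda^2/(4L^2)}. \tag{11}
$$

We assume $Q<\infty$. Note that $2\sigma_0\le\lambda/L^2\le\sigma_1$.

**Lemma 3.** If $k$ is in group $j$ and $t\le D_j+H_k-\lambda$, then $|\tilde e_k(t)|+|\dot{\tilde e}_k(t)|\le\zeta$.

*Proof:* Let $u$ be the acceleration of the group's CAV, and put $Z=\hat u/W_j$. Since $1/W_j$ is bounded, $Z$ belongs to $H^2$ of the half-plane $\sigma>\sigma_0$. For every $l$ in the group, $\hat u_l=F_lZ$. By Lemma 2(c), $|Z|^2\lesssim\sum_l|\hat u_l|^2$ on the line $\sigma=\sigma_0$. Hence $Z$ has $L^2$ norm $O(Q)$ on every line $\sigma\ge\sigma_0$.

Laplace inversion on the line $\sigma=\lambda/L^2$ gives

$$
\tilde e_k(t)=-\frac1{2\pi}\int e^{st+L^2s^2/2}F_k(s)Z(s)s^{-2}\,d\omega .
$$

By (10), $|F_k(s)|\le\exp(-(D_j+H_k)\sigma+L^2|s|^2/4)$. The integrand is therefore at most

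$$
\sigma^{-2}e^{-\lambda\sigma+3L^2\sigma^2/4}e^{-L^2\omega^2/4}|Z(s)|
$$

in modulus. Since $\sigma^{-2}\lesssim n$, the Cauchy–Schwarz inequality gives $|\tilde e_k(t)|\lesssim nQe^{-\lambda^2/(4L^2)}$. For the derivative, replace $s^{-2}$ by $s^{-1}$. ∎

The next step must carry the inequalities (3) through the human drivers, whose kernels can change sign. We show that smoothing restores positivity up to a small tail, using Cramér's method of exponential tilting.

**Lemma 4.** If $k$ is in group $j$ and $T\le n^2$, then $\tilde e_k(T+H_k+\lambda)\ge\Delta_j-\zeta$.

*Proof:* If $l$ is the CAV of group $q$, the definition of $w_q$ gives $e_l=g_l*(e_{l-1}+w_q)$. Combining this with (2),

$$
\tilde e_k=\sum_{q\le j}p_q*w_q,\qquad p_q=\gamma*g_{n_{q-1}+1}*\dots*g_k .
$$

Each $p_q$ has integral $1$. Fix $q$, let $l$ run from $n_{q-1}+1$ to $k$, and put $\mu=\sum_lh_l$. For $|\sigma|\le\sigma_1$,

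$$
p_q(t)=\frac1{2\pi}\int e^{st+L^2s^2/2}\prod_lG_l(s)\,d\omega . \tag{12}
$$

The first bound in (8) gives $|p_q(\mu+t)|\le\exp(\sigma t+3L^2\sigma^2/4)$. Taking $\sigma=\pm\lambda/L^2$ with sign opposite to that of $t$, we obtain

$$
\int_{|t|>\lambda}|p_q(\mu+t)|e^{\sigma_0|t|}dt\lesssim\sqrt n\,e^{-\lambda^2/(4L^2)}. \tag{13}
$$

We claim that $p_q(\mu+t)>0$ for $|t|\le\lambda$. At the point $t(\sigma)=\sum_lh_l(\sigma)-L^2\sigma$, formula (12) is a positive multiple of the real number

$$
\int e^{-L^2\omega^2/2}\prod_l\frac{G_l(s)e^{i\omega h_l(\sigma)}}{G_l(\sigma)}\,d\omega .
$$

By the second bound in (8), the product differs from $1$ by at most $e^{L^2\omega^2/4}-1$. The integral is thus at least $(2-\sqrt2)\sqrt{2\pi}/L>0$. Moreover, $|t(\sigma)-\mu+L^2\sigma|\le L^2|\sigma|/4$. By continuity, $t(\sigma)$ takes every value within $3\kappa\sigma_1n$ of $\mu$. This proves the claim.

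Now put $t_*=T+H_k+\lambda$ and split

$$
(p_q*w_q)(t_*)=\int p_q(\mu+t)\,w_q(t_*-\mu-t)\,dt
$$

at $|t|=\lambda$. Integrating the accelerations and using Cauchy–Schwarz gives $|w_q(t)|\lesssim n^3Qe^{\sigma_0t}$. Since $\sigma_0t_*\lesssim1$, (13) bounds the outer part by $O(n^{7/2}Qe^{-\lambda^2/(4L^2)})$.

On the inner part, $p_q$ is positive, and its integral differs from $1$ by at most the quantity in (13). There $w_q\ge-r_q$ for $q\ge2$. For $q=1$ we have $\mu=H_k$, so the argument of $w_1$ is at least $T$ and $w_1\ge\Delta$. Summing over at most $n$ values of $q$ proves the lemma. ∎

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $M$ such that

$$
T^*\ge\max_j\Big\{D_j-M\sqrt{n_j\log(2n_j)}\Big\}.
$$

Moreover, for every $\epsilon>0$ there is $c>0$ with the following property. If $n_j$ is sufficiently large and $T\le D_j-\epsilon n_j$, every safe maneuver has energy and peak acceleration at least $e^{cn_j}$.

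*Proof:* Take $n=n_j$ large, and suppose $T\le D_j-2\lambda$. Then $T\le B_j\le n^2$, and Lemmas 3 and 4 both apply at time $T+H_k+\lambda$. They give $r\le\Delta_j\le2\zeta$, that is,

$$
1+Q\ge\frac r2\,n^{-5}e^{\lambda^2/(16\kappa n)}. \tag{14}
$$

This also holds trivially if $Q=\infty$. On the other hand, $Q^2\le2E$ and $Q\lesssim n^{3/2}\sup_{k,t}|u_k(t)|$.

For $\lambda$ equal to a large constant times $\sqrt{n\log(2n)}$, (14) contradicts (5). For bounded $n_j$, the first claim follows from $T^*\ge0$ and $D_j\lesssim n_j$ by increasing $M$. For the second claim, take $\lambda=\min(\epsilon/2,3\kappa\sigma_1)n$ in (14). ∎

### B. Controls Attaining the Bound

Each CAV will follow a smooth step passed through its filter $W_j$.

**Theorem 2.** Under Assumptions 1 and 2, for every $\eta>0$ there is a constant $M$ with the following property. If

$$
T\ge\max_j\big\{D_j+M\sqrt{n_j}\log^3(2n_j)\big\},
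$$

there is a safe maneuver in which all accelerations, all speed deviations, all changes of human spacing, and the total energy are at most $\eta$ in magnitude. Every speed tends to $\bar v$, and $e_k\le\Delta_j+\eta$ in group $j$.

*Proof:* Let $b$ be a large constant, chosen last. The implied constants below do not depend on it. Put

$$
b_j=n_j+b,\qquad \Lambda_j=\log b_j,\qquad L_j=\sqrt{b_j}\,\Lambda_j^2,\qquad \xi_j=e^{-\Lambda_j^2/4}.
$$

It suffices to assume $T\ge D_j+2L_j\Lambda_j+1$ for all $j$. With $\Phi$ the standard normal distribution function, define

$$
S_j(t)=\Phi\big(\Lambda_j+(t-T)/L_j\big).
$$

Since $\Lambda_j$ and $L_j$ increase with $j$, we have $S_j\ge S_{j-1}$ for $t\le T$. For $t\ge T$, we have $S_j\ge1-\xi_j$. Thus $S_j\ge S_{j-1}-\xi_j$ everywhere.

Fix a smooth function $\chi$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Put $\rho_j(t)=\chi(t)S_j(t+D_j)$, and give the CAV of group $j$ the lag with transform $A_jW_j\hat\rho_j$. The amplitudes $0<A_j\le A:=\Delta+1$ are chosen below. This lag is real, smooth and zero for $t\le0$, and throughout the group

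$$
\hat e_k=A_jF_k\hat\rho_j. \tag{15}
$$

**Shape of the response.** We claim that

$$
\big|A_j^{-1}e_k(t+H_k)-S_j(t)\big|\le\theta_jS_j(t)+\xi_j,\qquad \theta_j=\frac{M_0K_j}{b_j\Lambda_j^2}, \tag{16}
$$

with $M_0$ independent of $b$. We also claim that, for the CAV, the same bound holds with $(e_k+\phi\dot e_k)(t+H_{k-1})$ in place of $e_k(t+H_k)$.

The cutoff $\chi$ acts only where the argument of $\Phi$ is at most $-\Lambda_j$. The part it removes, together with its first three derivatives, has $L^2$ norm $O(L_j^{1/2}e^{-\Lambda_j^2/2})$. By Lemma 2(a) and the inequality $\sup|f|^2\le\|f\|\|\dot f\|$, it changes the expressions in the claim by at most $\xi_j/2$ for large $b$.

Without the cutoff, the difference in (16) equals

$$
\frac1{2\pi}\int\big(F_k(s)e^{(D_j+H_k)s}-1\big)\frac{e^{L_j^2s^2/2+L_jzs}}{s}\,d\omega,\qquad z=\Lambda_j+\frac{t-T}{L_j}.
$$

By (10), any line $0\le\sigma\le\sigma_1$ may be used. Choose $\sigma=a/L_j$ with $a=\min(\max(-z,0),\Lambda_j)$. On this line, the exponential has modulus at most $e^{-a^2/2-L_j^2\omega^2/2}$. For large $b$, we have $\sigma\le\sigma_1$, $\kappa K_j\sigma^2\le1$ and $\kappa K_j\le L_j^2/4$. Hence (10) and $e^x-1\le xe^x$ bound the integral by

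$$
O\big(K_jL_j^{-2}(1+a)e^{-a^2/2}\big).
$$

If $z<-\Lambda_j$, this is at most $\xi_j/2$. Otherwise, $e^{-a^2/2}\lesssim(1+a)\Phi(-a)\le(1+a)\Phi(z)$, and the bound is at most $\theta_jS_j(t)$. This proves (16). The variant for the CAV follows in the same way from the second part of Lemma 2(b).

**Safety.** Since $K_j=b_j-b_{j-1}$,

$$
\sum_j\theta_j\le M_0\int_b^\infty\frac{dx}{x\log^2x}=\frac{M_0}{\log b}.
$$

Also $\sum_j\xi_j\to0$ as $b\to\infty$, uniformly over arrangements. Define

$$
A_1=\Delta+A(\theta_1+2\xi_1),\qquad A_j=A_{j-1}-r_j+A(\theta_j+\theta_{j-1}+3\xi_{j-1}).
$$

Then $A_j-\Delta_j$ is nonnegative and tends to zero uniformly as $b\to\infty$. Hence $0<A_j\le A$, and (16) gives $e_k\le\Delta_j+\eta$. Since $n_j\ge j$ and $r_j\ge r/j^2$, a large $b$ also ensures $A\xi_1\le r_1$ and $3A\xi_{j-1}\le r_j$.

For the first CAV, (16) gives $w_1\ge(A_1-A\theta_1)S_1-A\xi_1$. This is at least $-r_1$ for all $t$, and at least $\Delta$ for $t\ge T$.

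For $j\ge2$, put $x=S_{j-1}(t-H_{n_{j-1}})\in[0,1]$. Apply (16) to the CAV and to its predecessor, and use $S_j\ge S_{j-1}-\xi_j$. We get

$$
w_j(t)\ge\big[A_j-A_{j-1}-A(\theta_j+\theta_{j-1})\big]x-3A\xi_{j-1}
=-r_jx-3A\xi_{j-1}(1-x)\ge-r_j .
$$

**Limits and energy.** By Lemma 2(a), $\|e_k^{(p)}\|\le A\|\rho_j^{(p)}\|\lesssim L_j^{1/2-p}$ for $p=1,2,3$. Hence $|\dot e_k|\lesssim L_j^{-1}$, $|u_k|\lesssim L_j^{-2}$, and $\dot e_k(t)\to0$. For a human driver,

$$
|e_k-e_{k-1}|\le\sup|\dot e_{k-1}|\int_0^\infty t|g_k(t)|\,dt, \tag{17}
$$

which is $O(L_j^{-1})$. Finally, $E\lesssim\sum_jK_jL_j^{-3}\lesssim b^{-1/2}$. All of these are at most $\eta$ for large $b$. ∎

Theorems 1 and 2 together prove (1).

### C. Energy-Optimal Control

When more time is allowed, each group behaves like a single CAV of weight $K_j$ that may start moving at time $D_j$. Consider the reduced problem

$$
\begin{aligned}
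J^*(T)=\inf_y\ &J(y),\qquad J(y)=\frac12\sum_{j=1}^mK_j\|\ddot y_j\|^2,\\
\text{s.t. }\ &y_j(t)=0\ \ (t\le D_j),\qquad y_j\ge y_{j-1}-r_j,\qquad y_1(t)\ge\Delta\ \ (t\ge T).
\end{aligned} \tag{18}
$$

Here $y_0=0$, and each $y_j$ is a $C^1$ function on $\mathbb R$ with $\ddot y_j\in L^2$. The drivers enter (18) only through the numbers $K_j$ and $D_j$. Put $D=\max_jD_j$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $m$ and $\epsilon>0$. As $N\to\infty$, we have $E^*(T)/J^*(T)\to1$, uniformly over arrangements and times with $\epsilon N\le T-D\le N/\epsilon$. In particular, for $m=1$,

$$
E^*(T)=(1+o(1))\,\frac{3N\Delta^2}{2(T-B_1)^3}. \tag{19}
$$

*Proof:* A feasible $y$ has $y_j(T)\ge r$, and $T-D_j\lesssim N$. Hence $J^*\gtrsim N^{-2}$.

Let all components of $y^\circ$ equal one smooth nondecreasing step, rescaled to rise from $0$ at $D$ to $2\Delta$ at $T$. Then $J(y^\circ)\lesssim N^{-2}$, and $y^\circ$ satisfies the inequalities in (18) with a fixed positive margin. Taking a convex combination with $y^\circ$ therefore repairs any $o(1)$ violation of these inequalities, and creates any prescribed $o(1)$ margin, at an extra cost $o(N^{-2})$.

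**Upper bound.** Take a feasible $y$ with $J(y)\le J^*+o(N^{-2})$. Hardy's inequality gives

$$
\sum_jK_j\int_{N^{5/4}}^\infty\left(\frac{\dot y_j^2}{t^2}+\frac{(y_j-\Delta_j)^2}{t^4}\right)dt\lesssim N^{-2}.
$$

So some dyadic interval $[X,2X]\subset[N^{5/4},N^{3/2}]$ contributes $o(N^{-2})$. Multiply every $y_j-\Delta_j$ by a common smooth cutoff, rescaled to fall from $1$ to $0$ on this interval. This costs $o(N^{-2})$. It preserves feasibility, because the constants $\Delta_j$ satisfy the inequalities. Since $\|\ddot y_j\|\lesssim N^{-1}$, we now have $|\dot y_j|\lesssim N^{-1/4}$ for all time.

Next, convolve $y$ with a fixed smooth probability density on $[0,1]$, so that $\|\dddot y_j\|\lesssim N^{-1}$. This violates the inequalities by at most $O(N^{-1/4})$. Use $y^\circ$ to restore them with margin $N^{-1/5}$.

Define the maneuver by (15) with $A_j=1$ and $\rho_j(t)=y_j(t+D_j)$. Lemma 2(a) gives $E\le J(y)$ and $|u_k|\lesssim N^{-1}$. Lemma 2(a),(b) give

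$$
|F_k(i\omega)-e^{-i(D_j+H_k)\omega}|\lesssim\min(N\omega^2,1).
$$

Dividing by $\omega^2$ and by $|\omega|$, and applying Cauchy–Schwarz, we find that $e_k(t)-y_j(t-H_k)$ and its derivative are $O(N^{3/4}\|\ddot y_j\|)=O(N^{-1/4})$. Consequently,

$$
w_j(t)=(y_j-y_{j-1})(t-H_{n_{j-1}})+O(N^{-1/4}).
$$

The margin gives (3) and (4). The bounds above and (17) give (5).

**Lower bound.** Take a safe maneuver with $E\lesssim N^{-2}$. Use the notation of Section III-A with $n=N$ and $\lambda=N^{2/3}$, so that $\zeta$ is smaller than any power of $1/N$. In group $j$, select the vehicle $k$ of least energy and put $y_j(t)=\tilde e_k(t+H_k-\lambda)$. Then $J(y)\le E$.

For every $l$ in group $j$, (8) shows that

$$
\big(P_l(i\omega)e^{i(H_l-\tau_j)\omega}-1\big)\,\omega^{-2}e^{-L^2\omega^2/2}
$$

has $L^2$ norm $O(N^{3/4})$. The CAV's acceleration has norm $O(N^{-1})$. Hence the functions $\tilde e_l(\cdot+H_l)$ within a group differ uniformly by $O(N^{-1/4})$. By Taylor's formula, also $\tilde e_l+\phi\dot{\tilde e}_l=\tilde e_l(\cdot+\phi)+O(N^{-1})$.

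Convolving (3) and (4) with $\gamma\ge0$ now gives $y_j\ge y_{j-1}-r_j-o(1)$ for all $t$, and $y_1\ge\Delta-o(1)$ for $t\ge T+2\lambda$.

By Lemma 3, $|y_j|+|\dot y_j|\le\zeta$ for $t\le D_j$. Set $y_j$ to zero there, and restore $C^1$ regularity by an $O(\zeta)$ correction on $[D_j,D_j+1]$. Then replace the time variable by

$$
D+\Big(1+\frac{2\lambda}{T-D}\Big)(t-D).
$$

This preserves the zero conditions, moves the deadline back to $T$, and multiplies the cost by $1+o(1)$. Repairing the remaining violations gives $J^*\le E+o(N^{-2})$.

For $m=1$, Cauchy–Schwarz shows that (18) is solved by $\ddot y_1=3\Delta(T-t)_+/(T-D_1)^3$ for $t\ge D_1$. Since $D_1=B_1-\phi$, this gives (19). ∎

Formula (19) is the unconstrained cost found in [2], multiplied by $N$ and with $T$ replaced by $T-B_1$.

## IV. Placement of the CAVs and an Example

Suppose now that all drivers have the same string-unstable transfer function $G$, with $h=-G'(0)$. Define

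$$
\beta=\frac1\pi\int_{\mathbb R}\frac{\max(0,\log|G(i\omega)|)}{\omega^2}\,d\omega>0,\qquad R=1+\frac h\beta .
$$

Every placement below is understood to satisfy Assumption 2 with the same $r$.

**Theorem 4.** For identical string-unstable drivers satisfying Assumption 1, the following hold as $N\to\infty$.

**(a)** For fixed $m$, the best placement of $m$ CAVs gives

$$
T^*=\frac{hN}{R^m-1}+O(\sqrt N\log^3N).
$$

**(b)** There is $T_0$ such that, for each fixed $T\ge T_0$, the least number of CAVs for which some placement has an admissible maneuver with time $T$ is $\log_RN+O(1)$. The constant may depend on $T$.

**(c)** If the CAVs are the nearest vehicles $1,\dots,m$, a bounded maneuver time requires $m\ge\big(\beta/(\beta+\phi)-o(1)\big)N$.

*Proof:* Here $B_j=\beta(K_j-1)$ and $\tau_j=h(n_{j-1}-j+1)+\phi j$. Thus

$$
D_j=\beta(n_j-Rn_{j-1})+O(j). \tag{20}
$$

**(a)** If $\beta(n_j-Rn_{j-1})\le X$ for all $j$, induction gives $N\le X(R^m-1)/h$. The choice $n_j=\lceil N(R^j-1)/(R^m-1)\rceil$ attains this up to rounding. Now apply (1).

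**(b)** For necessity, Theorem 1 and (20) give

$$
n_j\le Rn_{j-1}+O(j+n_j^{2/3}).
$$

Bounding the term $n_j^{2/3}$ by a small multiple of $n_j$ plus a constant gives $n_j\le R^{6/5}n_{j-1}+O(j)$. Hence $n_j\lesssim R^{6j/5}$. Substituting this back,

$$
n_jR^{-j}\le n_{j-1}R^{-(j-1)}+O(R^{-j/5}).
$$

Summing over $j$ gives $N=n_m\lesssim R^m$.

For sufficiency, take $n_j=\lceil R^j+R^{3j/4}\rceil+j$ for $j\ge1$. By (20),

$$
D_j=-\beta(R^{1/4}-1)R^{3j/4}+O(j).
$$

Therefore $D_j+M\sqrt{n_j}\log^3(2n_j)$ is bounded above by a constant $T_0$. Cutting the lane at $N$ leaves at most $\log_RN+1$ groups and can only decrease this expression for the last group. Theorem 2 applies.

**(c)** Here $D_m=\beta(N-m)-\phi m$, and the claim follows from Theorem 1. ∎

**Example.** For the linearized optimal-velocity driver $G(s)=1/(h^2s^2+hs+1)$, the substitution $x=h\omega$ and an integration by parts give

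$$
\beta=\frac h\pi\int_0^1\frac{2-4x^2}{1-x^2+x^4}\,dx
=h\left(\frac{\sqrt3}{\pi}\log(2+\sqrt3)-\frac12\right)\approx0.226\,h .
$$

Hence $R\approx5.42$. With $h=1.8$ s, the limits of $T^*/N$ as $N\to\infty$, in seconds per vehicle, are as follows.

| Number of CAVs | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Nearest vehicles | 0.407 | 0.407 | 0.407 | 0.407 |
| Best placement | 0.407 | 0.0634 | 0.0114 | 0.00208 |

**Comparison with the unfiltered control.** Let $m=1$, and suppose vehicle $1$ applies the linear ramp $u_1=-3\Delta(T-t)_+/T^3$ of [2]. Fix a compact interval of positive frequencies on which $|G|\ge q>1$. For large $T$, we have $|\hat u_1(i\omega)|\gtrsim T^{-2}$ on this interval, so $E\gtrsim q^{2N}T^{-4}$. The ramp therefore needs a time exponential in $N$ to keep the energy bounded. With the filter (9), the time $(\beta+o(1))N$ suffices, and by (14) no control does better to leading order.

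## V. Conclusion and Future Work

For a dense lane with known linear drivers, we determined the minimum time of a cooperative lane change to leading order, for every arrangement of drivers and CAVs. Each CAV has a dead time set by its followers and a head start set by the vehicles ahead of it. The largest difference between the two determines the maneuver time. With a fixed number of CAVs, the same quantities and the group sizes determine the asymptotically minimal energy.

The results concern one planned disturbance and do not make the lane stable against others. The constants in the error terms have not been estimated numerically, and the sharp formula is not claimed for nonlinear, noisy or imperfectly known drivers. Treating these effects, and coupling the gap opening to the approach and lateral motion of $C$, are left for future work.
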